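# Spend Only What You Earn: Sharp Memory Thresholds for Nonmonotone Stochastic Line Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Galli, Rauhut and Schmidt proved that SGD with a Zhang–Hager line search converges linearly on strongly convex interpolating problems. They require an Armijo constant $c>1/2$ and a memory parameter $\xi<(2c-1)/(2c-1+\kappa)$, where $\kappa$ is the ratio between the largest and smallest possible step sizes. We prove linear convergence for all $c\ge 1/2$ and $\xi<\xi^*:=2c/(2c-1+\kappa)$. This threshold is asymptotically exact: for large $\kappa$ and $\xi\ge(1+\varepsilon)\xi^*$, the number of iterations can be exponential in the condition number. We then remove the barrier by imposing the Armijo condition only on a weighted average of the iterations. The resulting nonmonotone method converges linearly for every $\xi<1$, with no upper bound on the step size and no knowledge of problem constants. For both line searches we also obtain $O(1/k)$ convex rates, and local linear rates under the Polyak–Łojasiewicz condition for every condition number.

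## 1 Introduction

When a model can fit all its training data, Stochastic Gradient Descent (SGD) can select its step size by a line search on the current mini-batch and still converge at a deterministic-like rate [Vaswani et al., 2019]. To allow longer steps, Galli et al. [2023] compare the new mini-batch loss with a reference value built from earlier losses. A parameter $\xi\in[0,1]$ sets the length of this memory. Their method PoNoS, which starts the search from a Polyak step, performs well on neural networks.

Their main theorem, however, needs $c>1/2$ and a small $\xi$ that depends on the unknown smoothness constant. The admissible range of $\xi$ vanishes as $c\downarrow 1/2$, whereas their experiments use $c=1/2$ and $\xi=1$. This raises two questions. How much memory can this line search tolerate? Can another one tolerate an arbitrary amount?

We answer the first question with upper and lower bounds that match, including the leading constant, as $\kappa\to\infty$. Below $\xi^*$, halving the error on a $\mu$-strongly convex problem takes $O(1/\mu)$ iterations. Slightly above $\xi^*$, it can take $e^{\Omega(1/\mu)}$. We also show that PoNoS with its default parameters diverges almost surely on a one-dimensional least squares problem.

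The cause of failure is that a large loss met during a short step can later justify a long step. This leads to a positive answer to the second question. We store only the decrease obtained in excess of the Armijo requirement, weighted by the step that earned it. The resulting line search attains the monotone rate even when its memory length $1/(1-\xi)$ is of the order of the condition number.

## 2 Related Works

Nonmonotone line searches originate with Grippo et al. [1986], and the averaged reference value is due to Zhang and Hager [2004]. Stochastic versions under interpolation were studied by Hafshejani et al. [2023] and Galli et al. [2023], respectively. Theorem 1 of the latter is the best guarantee we know for the stochastic Zhang–Hager rule. We borrow its idea of adding the reference value to the squared distance in a Lyapunov function.

The closest later analyses concern monotone searches. Lapucci and Pucci [2024] treat general directions, and Zhang et al. [2026] treat heavy-ball momentum. Galli et al. [2026] derive high-probability rates from Fejér monotonicity and an exponential supermartingale. Our iterates need not be Fejér monotone, but a similar argument applies to our Lyapunov function. The convex line search bounds in the last two papers, like that of Vaswani et al. [2019], require $c>1/2$.

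In deterministic convex optimization, Xu and Chen [2026] activate a line search only when an accumulated error term becomes positive. Our averaged condition follows a similar principle. It is designed for an objective that changes at every iteration and for step sizes that are correlated with the sample.

Under the Polyak–Łojasiewicz (PL) condition, Theorem 3 of Galli et al. [2023] requires $L/\mu<4$, and local versions are left open there. Liu et al. [2023] obtain fast local rates for SGD with a constant step size by tracking the distance to the solution set. We combine their localization approach with our Lyapunov inequality.

## 3 Methods

We minimize $f=\frac1M\sum_{i=1}^M f_i$ over $\mathbb R^n$, where each $f_i$ has an $L$-Lipschitz gradient. We assume *interpolation* throughout: $S=\arg\min f$ is nonempty and each of its points minimizes every $f_i$. Minimal values are denoted by $f^*$ and $f_i^*$. The samples $i_k$ are independent and uniform. In Section 4 they may also be mini-batches of a fixed size.

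The iteration is $w_{k+1}=w_k-\eta_kg_k$ with $g_k=\nabla f_{i_k}(w_k)$. The search starts from
$$\eta_{k,0}\in[\bar\eta^{\min},\eta^{\max}],\qquad \bar\eta^{\min}>0,\tag{1}$$
which may depend arbitrarily on $i_0,\dots,i_k$. Given $c,\delta\in(0,1)$, it returns $\eta_k=\eta_{k,0}\delta^{l_k}$ for the least integer $l_k\ge0$ that passes a test. The monotone Armijo test is
$$f_{i_k}(w_k-\eta_kg_k)\le f_{i_k}(w_k)-c\eta_k\|g_k\|^2.\tag{2}$$
The Zhang–Hager test of Galli et al. [2023] is
$$\begin{gathered}f_{i_k}(w_k-\eta_kg_k)\le C_k-c\eta_k\|g_k\|^2,\\ C_k=\max\{\theta_kC_{k-1}+(1-\theta_k)f_{i_k}(w_k),\ f_{i_k}(w_k)\},\end{gathered}\tag{3}$$
where $\theta_k=\xi Q_k/Q_{k+1}$, $Q_0=0$ and $Q_{k+1}=\xi Q_k+1$. Since $1\le Q_k\le Q_{k+1}$ for $k\ge1$,
$$\theta_0=0,\qquad \frac{\xi}{1+\xi}\le\theta_k\le\xi\quad(k\ge1).\tag{4}$$
Test (3) compares losses of different samples, so whenever it is used we assume $f_i^*=f^*$ for all $i$. This holds when all losses can be driven to zero. Galli et al. [2023] use the same property in the proof of their Lemma 3.

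We propose the *averaged Armijo test*. With $B_0=0$, it reads
$$\begin{gathered}f_{i_k}(w_k-\eta_kg_k)\le f_{i_k}(w_k)+\frac{\xi B_k}{\eta_k}-c\eta_k\|g_k\|^2,\\ B_{k+1}=\xi B_k+\eta_k\big(f_{i_k}(w_k)-f_{i_k}(w_{k+1})-c\eta_k\|g_k\|^2\big).\end{gathered}\tag{5}$$
The test says exactly that $B_{k+1}\ge0$. In other words, (2) must hold on average over the iterations $j\le k$, with weights $\xi^{k-j}\eta_j$. It stores one scalar, costs the same per trial as (2), and does not need the values $f_i^*$ to be known or equal.

Test (5) can accept an increase of the loss by an arbitrarily large factor. For example, let $f(w)=w^2/2$, $w_0=1$ and $c=1/2$. After $k\ge1$ steps of size $1/2$ we have $B_k\ge\xi^{k-1}/16$, so every $\eta$ with $\eta^2(\eta-1)\le(4\xi)^k/8$ is accepted.

## 4 Rates of Convergence

In this section $c\in[1/2,1)$, and the proofs are in Appendix B. Set
$$m:=\min\Big\{\bar\eta^{\min},\frac{2\delta(1-c)}{L}\Big\},\qquad \kappa:=\frac{\eta^{\max}}{m},\qquad \xi^*:=\frac{2c}{2c-1+\kappa}.$$
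Every step size is at least $m$, and $Lm\le\delta<1$. We treat three regimes together.

- **I.** Test (3) with any initial steps (1). This is the setting of Galli et al. [2023].
- **II.** Test (3) with $c>1/2$ and initial steps that also satisfy $\eta_{k,0}\le\gamma\eta_{k-1}$. This includes the resetting rule of Vaswani et al. [2019].
- **III.** Test (5) with any initial steps (1), where $\eta^{\max}=\infty$ is allowed.

Each regime has a memory term $R_k\ge0$, with $R_0=0$, and constants $\alpha,\beta,b\ge0$. The parameter $a$ appears only in the analysis.

| Regime | range of $a$ | $R_{k+1}$ | $\alpha$ | $\beta$ | $b$ |
|---|---|---|---|---|---|
| I | $(0,2]$ | $am(C_k-f^*)$ | $2-a$ | $2(1-Lm)$ | $\xi\big(1+\frac{\kappa-1}{ac}\big)$ |
| II | $(0,2-\frac1c]$ | $a\eta_k(C_k-f^*)$ | $2-\frac1c-a$ | $2$ | $\gamma\xi\big(1+\frac1{ac}\big)$ |
| III | – | $B_{k+1}/c$ | $2-\frac1c$ | $2$ | $\xi$ |

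We begin with the strongly convex case.

**Theorem 1.** *Let each $f_i$ be convex and let $f$ be $\mu$-strongly convex with minimizer $w^*$. In each regime,*
$$\mathbb E\big[\|w_k-w^*\|^2+R_k\big]\le d^k\|w_0-w^*\|^2,\qquad d:=\max\Big\{1-\frac{\alpha+\beta}{2}\mu m,\ b\Big\}.$$
*In particular, taking $a$ maximal, the convergence is linear*

- *in regime I for all $\xi<\xi^*$, with $d=\max\{1-(1-Lm)\mu m,\ \xi/\xi^*\}$;*
- *in regime II for all $\xi<\frac{2c-1}{2c\gamma}$, with $d=\max\{1-\mu m,\ \frac{2c\gamma}{2c-1}\xi\}$;*
- *in regime III for all $\xi<1$, with $d=\max\{1-(2-\frac1{2c})\mu m,\ \xi\}$.*

Theorem 1 of Galli et al. [2023] has the contraction factor $\max\{1-\mu m,\ \xi(1+\frac{\kappa}{2c-1})\}$. Regime I with $a=2-1/c$ uses their Lyapunov function and gives
$$\max\Big\{1-\Big(1+\frac1{2c}-Lm\Big)\mu m,\ \ \xi\Big(1+\frac{\kappa-1}{2c-1}\Big)\Big\}.$$
This is strictly smaller, because $Lm<2(1-c)\le\frac1{2c}$. The choice $a=2$ enlarges their range of $\xi$ by the factor $2c/(2c-1)$ and covers $c=1/2$. In regimes II and III, the range of $\xi$ involves no problem constant. In regime III, every $\xi\le1-\mu m$ retains the monotone factor $1-\mu m$ or better.

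The next result covers convex functions. In regime III it includes the values $c=1/2$ and $\xi=1$.

**Theorem 2.** *Let each $f_i$ be convex, $w^*\in S$ and $\bar w_k=\frac1k\sum_{j<k}w_j$. In regimes I and II, let $\xi$ be in the range given in Theorem 1, choose $a$ with $\alpha>0$ and $b\le1$, and set $U=\|w_0-w^*\|^2/(\alpha m)$. In regime III, let $\xi\in[0,1]$ and set $U=\|w_0-w^*\|^2/m$. Then*
$$\mathbb E[f(\bar w_k)-f^*]\le U/k.$$
*Moreover, for every $p\in(0,1)$, with probability at least $1-p$,*
$$f(\bar w_k)-f^*\le\frac{2U(1+\log(1/p))}{k}\qquad\text{for all }k\ge1.$$

A suitable $a$ exists because $b<1$ at the maximal value of $a$.

Finally, we drop convexity. Near a minimizer, the PL condition gives essentially the rate of Theorem 1.

**Theorem 3.** *Suppose that, in a neighborhood of $w^*\in S$, each $f_i$ is $C^2$ and $\|\nabla f\|^2\ge2\mu(f-f^*)$. Consider any regime with $\eta^{\max}<\infty$ and $d<1$, and let $d'\in(d,1)$. There are $r,K>0$ such that the following holds whenever $\|w_0-w^*\|\le r/2$. The event $\mathcal E=\{\|w_k-w^*\|\le r\text{ for all }k\}$ has probability at least $1-K\operatorname{dist}(w_0,S)$, and*
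$$\mathbb E\big[\operatorname{dist}(w_k,S)^2\,\mathbf 1_{\mathcal E}\big]\le (d')^k\operatorname{dist}(w_0,S)^2 .$$

This statement is local, so it does not contain the global PL statement of Galli et al. [2023]. In exchange, it allows any ratio $L/\mu$ and any finite $\eta^{\max}$.

## 5 Lower Bounds

We now show that $\xi^*$ is the correct threshold for regime I. All examples use batch size one, and the proofs are in Appendix C.

**Theorem 4.** *Fix $c\in[1/2,1)$, $\delta,\varepsilon\in(0,1)$, $L>0$ and $0<\bar\eta^{\min}\le2\delta(1-c)/L$. For every sufficiently large $\kappa$ there is $\lambda>0$ with the following property. For every sufficiently small $\mu>0$, there are a problem on $\mathbb R^2$ satisfying the assumptions of Theorem 1, a point $w_0\ne w^*$ and initial steps (1) such that, under test (3) with any $\xi\in[(1+\varepsilon)\xi^*,1]$,*
$$\mathbb P\Big(\|w-w^*\|\ge\tfrac12\|w_0-w^*\|\ \text{ for all } w\in\operatorname{conv}\{w_k:k\le e^{\lambda/\mu}\}\Big)\ge\frac12 .$$

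At $k=\lfloor e^{\lambda/\mu}\rfloor$, this gives $\mathbb E[f(\bar w_k)-f^*]\ge\mu\|w_0-w^*\|^2/16$. Above the threshold, the worst-case convex rate is therefore no better than $1/\log k$.

In particular, Theorem 2 of Galli et al. [2023], which asserts an $O(1/k)$ rate for a range of $\xi$ independent of $\kappa$, does not hold as stated. Its proof replaces $1/\eta_j$ by $1/m$ in front of $\|w_j-w^*\|^2-\|w_{j+1}-w^*\|^2$, a difference that can be negative. Our Theorem 2 provides a replacement for convex $f_i$.

The initial steps in Theorem 4 are adversarial. The next result shows that standard choices also fail, and that $c\ge1/2$ is needed.

**Proposition 1.** *Let $\xi\in(0,1]$. In (a) and (b), use test (3) with $c=\delta=1/2$.*

*(a) There are a one-dimensional least squares problem and a constant initial step, with $\kappa\le2^{23}/\xi$, such that $|w_k|\to\infty$ exponentially fast, almost surely, from every $w_0\neq w^*$.*

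*(b) The same divergence occurs for PoNoS (Appendix A), with its default values $c_p=0.1$ and $\eta^{\max}=10$, on a one-dimensional least squares problem with six samples.*

*(c) For every $c<1/2$, there are a problem, a starting point and a constant initial step for which none of the tests (2), (3), (5) yields convergence.*

*All these problems have smooth convex components, a strongly convex mean and zero loss at $w^*=0$.*

## 6 Conclusion

With arbitrary bounded initial steps, the stochastic Zhang–Hager line search tolerates a memory parameter of $(1+o(1))\,2c/\kappa$ and no more. The averaged Armijo test has no such barrier: it gives linear rates for every $\xi<1$ and the $O(1/k)$ convex rate for every $\xi\le1$. We have not determined the exact threshold for small $\kappa$ or in regime II. Our results are theoretical, and the performance of (5) on neural networks remains to be tested.

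## References

- L. Galli, D. A. Parletta, A. Paudice. Taming the tails of stochastic gradient descent in the interpolation regime. arXiv:2611.24562, 2026.
- L. Galli, H. Rauhut, M. Schmidt. Don't be so monotone: relaxing stochastic line search in over-parameterized models. NeurIPS, 2023. arXiv:2306.12747.
- L. Grippo, F. Lampariello, S. Lucidi. A nonmonotone line search technique for Newton's method. SIAM J. Numer. Anal., 1986.
- S. F. Hafshejani, D. Gaur, S. Hossain, R. Benkoczi. A fast non-monotone line search for stochastic gradient descent. Optimization and Engineering, 2023.
- H. Karimi, J. Nutini, M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. ECML PKDD, 2016.
- M. Lapucci, D. Pucci. Convergence conditions for stochastic line search based optimization of over-parametrized models. arXiv:2408.03199, 2024.
- C. Liu, D. Drusvyatskiy, M. Belkin, D. Davis, Y.-A. Ma. Aiming towards the minimizers: fast convergence of SGD for overparametrized problems. arXiv:2306.02601, 2023.
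- C. McDiarmid. On the method of bounded differences. Surveys in Combinatorics, 1989.
- S. Vaswani, A. Mishkin, I. Laradji, M. Schmidt, G. Gidel, S. Lacoste-Julien. Painless stochastic gradient: interpolation, line-search, and convergence rates. NeurIPS, 2019.
- Z. Xu, L. Chen. Adaptive accelerated gradient descent methods for convex optimization. arXiv:2601.19013, 2026.
- H. Zhang, W. W. Hager. A nonmonotone line search technique and its application to unconstrained optimization. SIAM J. Optim., 2004.
- J. Zhang, Q. Shi, Y. Gu. Stochastic heavy ball with Polyak step size and Armijo line search: a general convergence analysis. arXiv:2609.36668, 2026.

# Appendix

We write $\mathbb E_k$ for the expectation given $i_0,\dots,i_{k-1}$, and
$$F_k=f_{i_k}(w_k)-f_{i_k}^*,\qquad F_k^+=f_{i_k}(w_{k+1})-f_{i_k}^*,\qquad G_k=\|g_k\|^2.$$
Smoothness gives $G_k\le2LF_k$, and interpolation gives $\mathbb E_kF_k=f(w_k)-f^*$.

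## A The Algorithm

We first record the standard step size bound [Vaswani et al., 2019].

**Lemma 1.** *Tests (3) and (5) accept every step that satisfies (2), and in particular every $\eta\le2(1-c)/L$. Hence $m\le\eta_k\le\eta^{\max}$.*

*Proof.* We have $C_k\ge f_{i_k}(w_k)$ and, by induction, $B_k\ge0$. Smoothness gives $f_{i_k}(w_k-\eta g_k)\le f_{i_k}(w_k)-\eta(1-L\eta/2)G_k$, which implies (2) for $\eta\le2(1-c)/L$. Thus either $l_k=0$ or $\eta_k/\delta>2(1-c)/L$. ∎

PoNoS [Galli et al., 2023] uses test (3) with the first trial step
$$\eta_{k,0}=\delta^{\bar l_k}\min\Big\{\frac{F_k}{c_pG_k},\eta^{\max}\Big\},\qquad \bar l_0=0,\quad \bar l_{k+1}=\max\{\bar l_k+l_k-1,0\},\tag{6}$$
where the minimum is read as $\eta^{\max}$ if $G_k=0$.

This rule satisfies (1) under either test. Indeed, the minimum in (6) is at least $\min\{1/(2c_pL),\eta^{\max}\}$. If $l_k=0$, then $\bar l_{k+1}\le\bar l_k$. If $l_k>0$, the last rejected trial shows that $\delta^{\bar l_{k+1}}\eta^{\max}>2(1-c)/L$. So $\delta^{\bar l_k}$ is bounded away from zero by a deterministic constant. Replacing (3) by (5) in PoNoS therefore gives a method in regime III.

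## B Convergence Rates

All three theorems rest on one inequality, which holds along every sample path.

**Lemma 2.** *In each regime, for every number $E_k\ge G_k/(2L)$,*
$$R_{k+1}+\eta_k^2G_k-2\eta_k(F_k+E_k)\le bR_k-m(\alpha F_k+\beta E_k).$$

*Proof.* We omit the index $k$ from $\eta,F,F^+,E,G$. For test (3), put $\Gamma_k=C_k-f^*\ge0$ and $\Gamma_{-1}=0$. By (3) and (4),
$$c\eta G\le\Gamma_k\le F+\xi\Gamma_{k-1}.\tag{7}$$

*Regime I.* Split
$$\eta^2G=m^2G+(\eta-m)mG+(\eta-m)\eta G.$$
The first term is at most $2Lm^2E$. The second is at most $2(\eta-m)E$, because $Lm\le1$. By (7) and $c\ge1/2$, the third is at most $2(\eta-m)F+(\kappa-1)m\xi\Gamma_{k-1}/c$. Therefore
$$\eta^2G-2\eta(F+E)\le-2mF-2m(1-Lm)E+\frac{(\kappa-1)m\xi}{c}\Gamma_{k-1}.$$
Adding $R_{k+1}\le amF+am\xi\Gamma_{k-1}$ proves the claim.

*Regime II.* By (7), $R_{k+1}+\eta^2G\le(a+\frac1c)\eta(F+\xi\Gamma_{k-1})$. Since $a\eta\Gamma_{k-1}\le\gamma R_k$, the left side of the claim is at most $bR_k-\eta(\alpha F+2E)$. Now use $\eta\ge m$.

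*Regime III.* The update in (5) gives the identity
$$R_{k+1}+\eta^2G-2\eta(F+E)=\xi R_k-\eta\Big(\big(2-\tfrac1c\big)F+2E+\tfrac1cF^+\Big).\tag{8}$$
The claim follows from $F^+\ge0$ and $\eta\ge m$. ∎

### B.1 Rate of Convergence for Strongly Convex Functions

*Proof of Theorem 1.* Let $D_k=\|w_k-w^*\|^2$ and $E_k=\langle g_k,w_k-w^*\rangle-F_k$. Every convex $L$-smooth function $h$ satisfies
$$h(v)\ge h(w)+\langle\nabla h(w),v-w\rangle+\tfrac1{2L}\|\nabla h(v)-\nabla h(w)\|^2.$$
With $h=f_{i_k}$, $v=w^*$ and $w=w_k$, this gives $E_k\ge G_k/(2L)$. Since $D_{k+1}=D_k-2\eta_k(F_k+E_k)+\eta_k^2G_k$, Lemma 2 yields
$$D_{k+1}+R_{k+1}\le D_k+bR_k-m(\alpha F_k+\beta E_k).\tag{9}$$
By strong convexity,
$$\mathbb E_kF_k\ge\tfrac\mu2D_k,\qquad \mathbb E_kE_k=\langle\nabla f(w_k),w_k-w^*\rangle-(f(w_k)-f^*)\ge\tfrac\mu2D_k.$$
The coefficients in (9) are deterministic, so $\mathbb E_k[D_{k+1}+R_{k+1}]\le d(D_k+R_k)$. Iterating and using $R_0=0$ completes the proof. ∎

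### B.2 Rate of Convergence for Convex Functions

*Proof of Theorem 2.* We first show that $\sum_kF_k\le U$ on every sample path. In regimes I and II, this follows by summing (9), which did not use strong convexity.

In regime III, we have $2\eta_kE_k\ge\eta_kG_k/L\ge m\eta_kG_k$ and $\eta_k/c\ge m$. Convexity of $f_{i_k}$ gives $F_k^+\ge F_k-\eta_kG_k$. Thus (8) implies
$$D_{k+1}+R_{k+1}\le D_k+R_k-m(\eta_kG_k+F_k^+)\le D_k+R_k-mF_k,$$
and summing gives the same conclusion.

Let $Z=\sum_{j\ge0}(f(w_j)-f^*)$. Then $\mathbb EZ\le U$, and $f(\bar w_k)-f^*\le Z/k$ by Jensen's inequality. This proves the first bound.

For the second, we may assume $U>0$. Since $0\le F_k\le U$ and $e^{-t}\le1-t/2$ on $[0,1]$,
$$\mathbb E_k e^{-F_k/U}\le \exp\Big(-\frac{f(w_k)-f^*}{2U}\Big).$$
Hence $\exp\sum_{j<k}\big(\frac{f(w_j)-f^*}{2U}-\frac{F_j}{U}\big)$ is a supermartingale that starts at $1$. Using $\sum_jF_j\le U$ and monotone convergence, we get $\mathbb Ee^{Z/(2U)}\le e$. By Markov's inequality, $Z\le2U(1+\log(1/p))$ with probability at least $1-p$. ∎

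### B.3 Rate of Convergence under a Local PL Condition

*Proof of Theorem 3.* Set $\omega=(d'-d)/(2\eta^{\max})$. We claim that, for small $r$, every $w$ with $\|w-w^*\|\le r$ and every point $\pi\in S$ nearest to $w$ satisfy
$$f(w)-f^*\ge\tfrac\mu2\|w-\pi\|^2,\qquad \langle\nabla f_i(w),w-\pi\rangle\ge2(f_i(w)-f_i^*)-\omega\|w-\pi\|^2\quad\text{for all }i.\tag{10}$$

The first inequality follows from the gradient flow argument in Karimi et al. [2016]. Let $\dot v=-\nabla f(v)$ with $v(0)=w$. While $v$ is in the PL neighborhood and outside $S$,
$$-\tfrac{d}{dt}\sqrt{f(v)-f^*}\ge\sqrt{\mu/2}\,\|\dot v\|.$$
So this part of the path has length at most $\sqrt{2(f(w)-f^*)/\mu}\le r\sqrt{L/\mu}$. For small $r$ the path never leaves the neighborhood, and it converges to a point of $S$. Its length is therefore at least $\|w-\pi\|$.

For the second inequality, let $\varphi(t)=f_i(\pi+t(w-\pi))-f_i^*$. Interpolation gives $\varphi(0)=\varphi'(0)=0$, so
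$$\varphi'(1)-2\varphi(1)=\int_0^1(2t-1)\big(\varphi''(t)-\varphi''(0)\big)\,dt.$$
The segment lies within distance $2r$ of $w^*$. By continuity of the finitely many Hessians, the integral is at least $-\omega\|w-\pi\|^2$ for small $r$.

Now let $D_k=\operatorname{dist}(w_k,S)^2$, and let $\mathcal E_k$ be the event that $w_0,\dots,w_k$ are all within distance $r$ of $w^*$. On $\mathcal E_k$, comparing $w_{k+1}$ with a point of $S$ nearest to $w_k$ and using (10) gives
$$D_{k+1}\le(1+d'-d)D_k-4\eta_kF_k+\eta_k^2G_k.$$
Apply Lemma 2 with $E_k=F_k$, and then the first part of (10). We obtain $\mathbb E_k[D_{k+1}+R_{k+1}]\le d'(D_k+R_k)$ on $\mathcal E_k$. Since $\mathcal E\subset\mathcal E_{k+1}\subset\mathcal E_k$, induction gives
$$\mathbb E[D_k\mathbf 1_{\mathcal E}]\le\mathbb E[(D_k+R_k)\mathbf 1_{\mathcal E_k}]\le(d')^kD_0.$$
Finally, $\|w_{k+1}-w_k\|\le\eta^{\max}L\sqrt{D_k}$, so
$$\mathbb E\sum_k\mathbf 1_{\mathcal E_k}\|w_{k+1}-w_k\|\le\frac{\eta^{\max}L\sqrt{D_0}}{1-\sqrt{d'}}.$$
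Outside $\mathcal E$, the sum exceeds $r/2$. Markov's inequality proves the claim with $K=2\eta^{\max}L/(r(1-\sqrt{d'}))$. ∎

## C Lower Bounds

For $r>0$ we use the one-sided Huber function
$$\psi(t)=\begin{cases}0,&t\le0,\\ t^2/(2r),&0\le t\le r,\\ t-r/2,&t\ge r.\end{cases}$$
It is convex and $(1/r)$-smooth. With $t_+=\max\{t,0\}$, it satisfies $0\le\psi(t)\le t_+$ and $\psi'(t)=\min\{1,t_+/r\}$.

### C.1 Proof of Theorem 4

Most components in our example vanish on a thin wedge whose apex is the solution. A rare component with a large value raises $C_k$ during a short step. This permits a long jump across the wedge, which moves the iterate away from the apex by slightly more than the short step gained.

**Step 1: constants.** Replacing $f_i$ by $mf_i$ and each step size $\eta$ by $\eta/m$ changes neither the iterates nor the test. So we may assume $m=1$, $L<1$ and $\eta^{\max}=\kappa$. By Lemma 1, a unit step is always accepted. Let $r=4/L$.

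Choose an integer $M\ge12$ such that $\rho=1/M$ satisfies
$$(1+6\rho)(1+9\rho)^2\le(1+\varepsilon/2)(1-\rho).\tag{11}$$
Define
$$W=\frac{\kappa}{2(1+9\rho)},\quad W_j=(1+j\rho)W,\quad J=\Big\lfloor\frac{\rho W}{2}\Big\rfloor,\quad K=\kappa(2W+2),\quad q=\rho(1-2\rho).$$
Note that $W_9=\kappa/2$. For all large $\kappa$ we have $\rho W\ge r+2$ and, by (4) and $\xi\ge(1+\varepsilon)\xi^*$,
$$\theta_k\ge(1+\varepsilon/2)\,\frac{2c}{\kappa}\qquad(k\ge1).\tag{12}$$
Since $(1+4\rho)(1-2\rho)\ge1+\rho$ and $K(1-q)^J\to0$, for all large $\kappa$ we also have
$$\bar\zeta:=2W_4q-(2W+3)\rho-K(1-q)^J\ge2\rho^2W-3\rho-K(1-q)^J>0.$$
Fix such a $\kappa$. None of these constants depends on $\mu$. We set $\tau=\sqrt{\kappa M\mu}$, which can be made as small as needed.

**Step 2: the problem.** Write $w=(x,y)$ and $z=\tau x$. Let
$$\begin{aligned}f_1(w)&=2\tau W\psi(x)+\psi\big((1+6\rho)z-y\big),\\ f_2(w)&=\frac{\tau^2}{2\kappa}\|w\|^2,\\ f_i(w)&=\psi(y-z)+\psi(-y-z),\qquad 3\le i\le M.\end{aligned}$$
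These functions are convex and nonnegative, and they vanish at $w^*=0$. For small $\tau$ they are $L$-smooth, as $L=4/r$. Their mean is $\mu$-strongly convex.

Start from $z_0=W_1$ and $y_0=0$, and let $\sigma=\inf\{k:z_k<W\}$. Take $\eta_{k,0}=1$, except in two cases with $k<\sigma$:

- a *reset*, when $i_k=1$ and $|y_k|<W_4$, uses $\eta_{k,0}=W_5-y_k$;
- a *jump*, when $k\ge1$, $i_{k-1}=1$, $i_k\ge3$ and $z_k<W_1$, uses $\eta_{k,0}=W_5+|y_k|$.

**Step 3: the dynamics.** We show by induction that these initial steps lie in $[1,\kappa]$ and are accepted, and that for $k\le\sigma$,
$$|y_k|\le W_9,\qquad \Phi_k:=z_k+\tau^2|y_k|\le W_1+2\kappa\tau^2.\tag{13}$$
Clearly (13) holds at $k=0$. Assume the claims up to some $k<\sigma$. For small $\tau$ we then have $W\le z_k\le W_2$, $x_k\ge r$ and $W_6\le(1+6\rho)z_k\le W_9$.

*Case $i_k=1$.* Let $u=\psi'((1+6\rho)z_k-y_k)\in[0,1]$. A step of size $\eta$ increases $y$ by $\eta u$. It decreases $z$ by an amount between $2W\eta\tau^2$ and $(2W+2)\eta\tau^2$. Hence $\Phi$ does not increase.

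For a unit step, $y_k\le y_{k+1}\le\max\{y_k,(1+6\rho)z_k\}$ and $|y_{k+1}|\ge W_4-1$.

For a reset, $\eta_{k,0}\in[1,\kappa]$ and $u=1$. Along the trial segment, $z\ge W-K\tau^2\ge W-1$ and $y\le W_5$. So $x\ge r$ and $(1+6\rho)z-y\ge\rho W-2\ge r$ there. Thus $f_1$ is affine on the segment, (2) holds, and $y_{k+1}=W_5$.

In both situations, $W_3\le|y_{k+1}|\le W_9$.

*Case $i_k=2$.* The iterate is multiplied by $1-\tau^2/\kappa$. Both $z$ and $|y|$ decrease by an amount in $[0,\tau^2]$.

*Case $i_k\ge3$, unit step.* With $u=\psi'(|y_k|-z_k)\in[0,1]$, the step decreases $|y|$ by $u$ and increases $z$ by $\tau^2u$. So $\Phi$ is unchanged.

*Case $i_k\ge3$, jump.* Since $i_{k-1}=1$, we have $W_3\le|y_k|\le W_9$. Hence $\eta:=\eta_{k,0}\in[2W_4,\kappa]$ and $g_k=(-\tau,\operatorname{sign}y_k)$. The trial point has $|y|=W_5$ and $z=z_k+\tau^2\eta$, so it satisfies (13). Using $W\le c\kappa$ and $\tau^2\le\rho$,
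$$f_{i_k}(w_k-\eta g_k)+c\eta G_k\le5\rho W+c\kappa(1+\tau^2)\le(1+6\rho)c\kappa.$$
On the other hand, $C_{k-1}\ge f_1(w_{k-1})\ge2W(W-\tau r/2)\ge2(1-\rho)W^2$. By (12) and (11),
$$C_k\ge\theta_kC_{k-1}\ge\frac{(1+\varepsilon/2)(1-\rho)}{(1+9\rho)^2}\,c\kappa\ge(1+6\rho)c\kappa.$$
So the jump is accepted, which completes the induction.

The four cases also show the following facts about the steps before $\sigma$. Jumps and resets end at $|y|=W_5$. Every other step changes $|y|$ by at most $1$. No step decreases $z$ by more than $K\tau^2$.

**Step 4: outward drift.** Call a time $t$ *marked* if $i_{t-1}=1$ and $i_t\ge3$, which has probability $q$. For $t\ge2J$, let $H_t$ be the event that none of $t-1,t-3,\dots,t-2J+1$ is marked. These times involve disjoint pairs of samples, so $\mathbb P(H_t)=(1-q)^J$. Define
$$\zeta_t=2W_4\mathbf 1\{t\text{ marked}\}-(2W+2)\mathbf 1\{i_t=1\}-\mathbf 1\{i_t=2\}-K\mathbf 1_{H_t}.$$
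This variable depends only on $i_{t-2J},\dots,i_t$ and has mean $\bar\zeta$.

Suppose $\sigma<\infty$, and let $j<\sigma$ be the last time with $z_j\ge W_1$. Every marked time in $(j,\sigma)$ is a jump. If $j+2J\le t<\sigma$ and $H_t$ fails, then a jump occurred in the preceding $2J$ steps. In that case $|y_t|\ge W_5-2J\ge W_4$, so step $t$ is not a reset. Together with Step 3, this gives
$$z_{t+1}-z_t\ge\tau^2\zeta_t\qquad(j+2J\le t<\sigma).$$

Put $N=\rho W/(2K\tau^2)$, which is at least $2J$ for small $\tau$. Since $z_j-z_\sigma>\rho W$, we have $\sigma-j>2N$. Also $z_{j+2J}\ge W_1-\rho W/2>z_\sigma$. Hence the $\zeta_t$ have a negative sum over the interval $[j+2J,\sigma-1]$, which contains at least $N$ integers.

**Step 5: concentration.** We use the inequality of McDiarmid [1989]: if $X$ is a function of $s'$ independent variables and changing any one of them alters $X$ by at most $\Delta$, then $\mathbb P(X\le\mathbb EX-v)\le e^{-2v^2/(s'\Delta^2)}$ for $v>0$.

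For a fixed interval of $s\ge N$ integers, $\sum_t\zeta_t$ has mean $s\bar\zeta$ and depends on at most $s+2J\le2s$ samples. We may take $\Delta=3K(2J+1)$. So the sum is negative with probability at most $e^{-\lambda_1N}$, where $\lambda_1=\bar\zeta^2/\Delta^2$ does not depend on $\mu$. A union bound over intervals gives
$$\mathbb P(\sigma\le T)\le T^2e^{-\lambda_1N}.$$
For $T=e^{\lambda_1N/4}$ and small $\mu$, this is at most $1/2$. Since $N=\rho W/(2K\kappa M\mu)$, we have $T=e^{\lambda/\mu}$ with $\lambda>0$ independent of $\mu$.

On the event $\sigma>T$, all iterates up to time $T$ satisfy $x_k\ge W/\tau\ge\|w_0\|/2$. The same bound holds for the first coordinate of any convex combination of them. ∎

### C.2 Proof of Proposition 1

In (a) and (b), take $f_i(w)=h_iw^2/2$. With $u=\eta_kh_{i_k}$, a step multiplies $|w_k|$ by $|1-u|$, and test (3) becomes
$$(1-u+u^2)F_k\le C_k.\tag{14}$$
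In both examples, $u$ is $5$ times an integer power of $2$, so $|1-u|\ge1/4$. By (4), $C_k\ge\frac\xi2C_{k-1}$ for $k\ge1$. The limiting frequencies below exist almost surely, by the strong law of large numbers for stationary finitely dependent sequences.

**(a)** Let $M=2$, $h_2=1$ and $\eta_{k,0}=80$. Let $h_1$ be the power of $2$ in $[2^{14}/\xi,2^{15}/\xi)$. Then $\kappa=160h_1\le2^{23}/\xi$.

If $i_{k-1}=1$ and $i_k=2$, acceptance of step $k-1$ gives $C_{k-1}\ge f_1(w_k)$. Hence $C_k\ge2^{13}F_k$. Since $1-80+80^2<2^{13}$, the initial step is accepted and multiplies $|w_k|$ by $79$. Such times have frequency $1/4$, so
$$\liminf_k\tfrac1k\log|w_k|\ge\tfrac14\log79-\tfrac34\log4>0.$$

**(b)** Let $M=6$, $h_2=\dots=h_6=1$ and $h_1=21(32/\xi)^{14}$. The Polyak step in (6) equals $5/h_{i_k}\le10$, so $u=5\cdot2^{-\bar l_k-l_k}$. The value $u=5/8$ always satisfies (14). By induction, $\bar l_k+l_k\le3$ and $\bar l_k\le2$, and every multiplier lies in $[1/4,4]$.

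Suppose that $i_{k-2},i_{k-1},i_k\ne1$ and that $i_t=1$ for some $t\in[k-14,k-3]$. For $j\in\{k-2,k-1,k\}$,
$$C_j\ge(\xi/2)^{14}\,\frac{h_1w_t^2}{2}=21\cdot16^{14}\,\frac{w_t^2}{2}\ge21F_j.$$
Thus (14) holds for all $u\in[0,5]$, and none of these three steps backtracks. It follows that $\bar l_k=0$, so step $k$ has $u=5$ and multiplier $4$. Such times have frequency $\phi=(5/6)^3(1-(5/6)^{12})>0.51$. Therefore
$$\liminf_k\tfrac1k\log|w_k|\ge(2\phi-1)\log4>0.$$

**(c)** Take $r=1$, $f_1(w)=\psi(w)+\frac\nu2w_+^2$ and $f_2(w)=f_1(-w)$, with $\nu>0$ small. Their mean is strongly convex. Use the constant initial step $\eta=2/(1-2c)$, and start from $w_0=\eta/(2-\nu\eta)\ge1$.

Then $\eta f_1'(w_0)=2w_0$, so the trial step on $f_1$ leads to $-w_0$, where $f_1$ vanishes. As $\nu\to0$,
$$f_1(w_0)-c\eta f_1'(w_0)^2\to\frac{(1-2c)\eta-1}{2}=\frac12.$$
For small $\nu$ this step therefore satisfies (2), and all three tests accept it. Sampling $f_2$ at $w_0$ produces no movement. By symmetry, $|w_k|=w_0$ for all $k$. ∎
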